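\documentclass{article}
\usepackage{bm,amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Sharp Support Sizes for\\ Conditionally Optimal Lexicographic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Preliminaries}

This document concerns lower confidence bounds for the mean of a distribution on $m \geq 2$ equally spaced points. The bounds use $n$ i.i.d.\ draws and have confidence $1-\alpha$, where $\alpha \in (0,1)$. After an affine change of scale, the support set is
\begin{equation}
    S = \{0, 1, \ldots, M\}, \qquad M = m-1.
\end{equation}

Once an order on the samples is fixed, the best valid bound consistent with it is the solution of a minimization over distributions on $S$. This goes back to Buehler~\cite{buehler}, and was developed for the mean by Learned-Miller and Bissias~\cite{lmb}. We call the minimizers \emph{pessimal distributions}. Bissias~\cite[Lemma 8, Theorem 8]{bissias} showed that for the low lexicographic order the minimization can be restricted to at most $2n+1$ support points, and the same reasoning applies to the high lexicographic order. We determine how far this refinement can be improved. Although the two orders are mirror images, the answers are very different.
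\begin{itemize}
    \item For the low order, every pessimal distribution has \emph{at most four} atoms, for all $n$, $m$ and $\alpha$ (Theorem~\ref{thm:four}). Four can be necessary when $m \geq 4$, $\alpha \leq 1/20$ and $n$ is large (Theorem~\ref{thm:four_sharp}). Consequently the bound can be calculated at every sample to within $\epsilon$, with no mesh error, in time polynomial in $n$, $\log m$, $\log(1/\epsilon)$ and the bit length of a rational $\alpha$ (Corollary~\ref{cor:algorithm}).
    \item For the high order, \emph{all $n$} sample values can be necessary once $m$ is large in terms of $n$ and $\alpha$ (Theorem~\ref{thm:high_lower}). For fixed $\alpha$ and $m \to \infty$, the number of atoms needed in the worst case over all $n$ and all samples is
    \begin{equation}
    \label{eq:rate}
        (2+o(1)) \frac{\ln \ln m}{\ln \ln \ln m}
    \end{equation}
    (Theorem~\ref{thm:high_rate}). The samples attaining this rate contain the top point $M$. For $\alpha \leq 1/3$ that feature is unavoidable (Proposition~\ref{prop:closed}).
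\end{itemize}

The closest earlier results are the refinement above and the formulas for homogeneous samples in~\cite[Lemmas 6 and 7]{bissias}. More recently, Bissias and Learned-Miller~\cite{gaffke} showed that two-point distributions approach the optimum for the order induced by Gaffke's bound on the half-line. Phan and Learned-Miller~\cite{phan} gave a closed form for the sample-mean order in a range of parameters, and mixed-integer relaxations for other monotone orders. Hoeffding's reduction to two-point distributions~\cite{hoeffding} varies the law of each draw separately, so it does not apply when the draws must share one law.

\subsection{Lexicographic orders}

A sample is a multiset of points of $S$, with order statistics $x_{(1)} \leq \cdots \leq x_{(n)}$. We write $\delta_a$ for the point mass at $a$ and $E[F]$ for the mean of $F$.

\begin{definition}
For distinct samples $\x, \y$ of equal size, the \emph{low} lexicographic order $T_\ell$ places $\x$ below $\y$ if $x_{(j)} < y_{(j)}$ at the least $j$ where they differ. The \emph{high} lexicographic order $T_h$ uses the greatest such $j$. For $T \in \{T_\ell, T_h\}$, we say that $\y$ \emph{succeeds} against $\x$ if $\x \leq_T \y$, and that it \emph{fails} otherwise. Equality, including that of two empty samples, counts as success.
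\end{definition}

Raising an entry of $\y$ preserves success, and deleting an entry common to $\x$ and $\y$ does not change the outcome.

\begin{definition}
The \emph{scan} runs through $S$ upward for $T_\ell$ and downward for $T_h$. The words \emph{before} and \emph{beyond} refer to the scan. The \emph{tracked event} is success for $T_\ell$ and failure for $T_h$.
\end{definition}

For both orders, distinct samples are compared at the first scanned point where their multiplicities differ. The tracked event occurs exactly when $\y$ has the smaller multiplicity there.

\subsection{Pessimal distributions}

\begin{definition}
\label{def:pessimal}
Let $\Y$ consist of $n$ independent draws from $F$. The conditionally optimal bound for $T$ is
\begin{equation}
    B_T^*(\x) = \min\{E[F] : P_F[\x \leq_T \Y] \geq \alpha\},
\end{equation}
where $F$ ranges over distributions on $S$. Each minimizer is \emph{pessimal} for $\x$.
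\end{definition}

In~\cite{bissias} the minimum is taken over the closure of $\{F : P_F[\x \leq_T \Y] > \alpha\}$. The next proposition shows that this makes no difference.

\begin{proposition}
\label{prop:exact}
That closure is the feasible set in Definition~\ref{def:pessimal}. If $\x \neq (0,\ldots,0)$, then every pessimal distribution has success probability exactly $\alpha$.
\end{proposition}
\begin{proof}
The feasible set is closed. Suppose $F$ has success probability $\alpha$. That of $(1-\epsilon)F + \epsilon\delta_M$ is a nondecreasing polynomial in $\epsilon \in [0,1]$ running from $\alpha$ to $1$. It is therefore strictly increasing, and $F$ lies in the closure. If $\x$ is nonzero, every feasible $F$ has positive mean. Were its success probability above $\alpha$, mixing in a little $\delta_0$ would lower the mean and keep it feasible.
\end{proof}

For the zero sample only $\delta_0$ is pessimal, so we exclude that sample from here on.

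\section{Conditional Structure}

Throughout this section, $T$ is either order and $F$ is pessimal for $\x$. We show that $F$ remains optimal after conditioning away its first few atoms, and derive relations between consecutive atoms. The first part of the next lemma is the argument of~\cite[Lemma 8]{bissias}.

\begin{lemma}
\label{lem:location}
Every atom of $F$ is $0$, $v$ or $v+1$ for some entry $v$ of $\x$. If an entry $v$ is not an atom, then the only possible atom beyond $v$ is $v+1$ for $T_\ell$ and $0$ for $T_h$.
\end{lemma}
\begin{proof}
If $a \geq 1$ and neither $a$ nor $a-1$ occurs in $\x$, moving mass from $a$ to $a-1$ lowers the mean and preserves the sign of every $Y_{(j)} - x_{(j)}$. If the entry $v$ is not an atom, the comparison is decided no later than $v$ in the scan. The mass beyond $v$ must then sit at the smallest point beyond $v$.
\end{proof}

\begin{definition}
\label{def:levels}
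List the atoms of $F$ in scan order as $a_0, \ldots, a_L$. For $0 \leq i \leq L$:
\begin{itemize}
    \item $F_i$ is $F$ conditioned on $\{a_i, \ldots, a_L\}$, and $d_i = |E[F_i] - a_i|$.
    \item $\x^i$ consists of the entries of $\x$ strictly beyond $a_{i-1}$, with $\x^0 = \x$. Its size is $n_i$.
    \item $q_i$ is the probability of the tracked event when $n_i$ draws from $F_i$ are compared with $\x^i$.
\end{itemize}
For $i < L$ we also put
\begin{equation}
\begin{aligned}
    t_i &= 1 - F_i(\{a_i\}), & k_i &= n_i - n_{i+1}, \\
    \theta_i &= k_i t_i/(1-t_i), \qquad & w_i &= |a_{i+1} - a_i| + d_{i+1}.
\end{aligned}
\end{equation}
\end{definition}

Note that $0 < t_i < 1$, $d_i = t_i w_i$ and $w_i \geq 1 + d_{i+1}$. By Lemma~\ref{lem:location}, every entry of $\x$ before $a_{L-1}$ is an atom. Hence, for $i < L$, no entry of $\x^i$ comes before $a_i$, and $k_i$ is the multiplicity of $a_i$ in $\x$.

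\begin{lemma}
\label{lem:substitute}
Fix $0 \leq i \leq L$ and let $H$ be a distribution on $S$. If $T = T_\ell$ and $i \geq 1$, require that $H$ be supported above $a_{i-1}$. Suppose that $n_i$ draws from $H$ succeed against $\x^i$ with at least the probability that $n_i$ draws from $F_i$ do. Then $E[H] \geq E[F_i]$, with strict inequality if the probability is strictly greater.
\end{lemma}
\begin{proof}
Form $F'$ from $F$ by replacing its component $F_i$ with $H$. Call a draw \emph{late} if it comes from this component and \emph{early} otherwise, and condition on the early draws.

With positive probability the early draws are exactly the entries of $\x$ outside $\x^i$. The outcome is then that of comparing the $n_i$ late draws with $\x^i$. In every other case the outcome under $F$ is determined by the early draws. If it is a success, it remains one under $F'$: for $T_\ell$ because the late draws stay above $a_{i-1}$, and for $T_h$ because it would be a success even with all late draws equal to $0$.

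So $F'$ is feasible, which gives $E[H] \geq E[F_i]$. In the strict case $F'$ has success probability above $\alpha$, and is not pessimal by Proposition~\ref{prop:exact}.
\end{proof}

For integers $0 \leq r \leq N$, define the randomized binomial tail
\begin{equation}
    \Gamma_{N,r}(t,q) = P[\Bin(N,t) > r] + q\, P[\Bin(N,t) = r].
\end{equation}
The elementary facts we need about it are collected in Lemma~\ref{lem:binomial} of the appendix.

\begin{lemma}
\label{lem:recursion}
For $i < L$ let $h_i(t) = \Gamma_{n_i, n_{i+1}}(t, q_{i+1})$. Then $q_i = h_i(t_i)$ and $h_i' > 0$ on $(0,1)$. In particular, $n_i \geq 1$ and $0 < q_i < 1$.
\end{lemma}
\begin{proof}
Take $n_i$ draws from $(1-t)\delta_{a_i} + tF_{i+1}$, and let $J$ of them fall beyond $a_i$. The tracked event occurs if $J > n_{i+1}$, does not occur if $J < n_{i+1}$, and has conditional probability $q_{i+1}$ if $J = n_{i+1}$. Its probability is thus $h_i(t)$. If $h_i$ were constant, taking $t = 0$ for $T_\ell$ or $t = 1$ for $T_h$ would contradict Lemma~\ref{lem:substitute}. Now apply Lemma~\ref{lem:binomial}(a).
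\end{proof}

\begin{lemma}
\label{lem:stationary}
Let $0 \leq i \leq L-2$ and $\omega = d_{i+1}/w_i \in (0,1)$. Then
\begin{equation}
\label{eq:first}
    t_{i+1} h_{i+1}'(t_{i+1}) = \omega \big( (1-q_{i+1})\theta_i + q_{i+1} n_{i+1} \big).
\end{equation}
For $T_h$ we have $k_i \geq 1$. For $T_\ell$ we have $k_{i+1} \geq 1$ and
\begin{equation}
\label{eq:second}
    t_{i+1} h_{i+1}''(t_{i+1}) \leq \omega\, (n_{i+1} - 1 - \theta_i)\, h_{i+1}'(t_{i+1}).
\end{equation}
\end{lemma}
\begin{proof}
Write $h = h_{i+1}$, $r = n_{i+1}$ and $c = w_{i+1}/|a_{i+1} - a_i|$. Consider the distributions
\[
    (1-t)\delta_{a_i} + t\big((1-s)\delta_{a_{i+1}} + sF_{i+2}\big), \qquad t = t(s) = t_i \frac{1 + ct_{i+1}}{1+cs},
\]
for $s$ near $t_{i+1}$. All have mean $E[F_i]$. Their tracked probability against $\x^i$ is $\Phi(s) = \Gamma_{n_i,r}(t(s), h(s))$. By Lemma~\ref{lem:substitute}, $s = t_{i+1}$ is a local maximum of $\Phi$ for $T_\ell$ and a local minimum for $T_h$.

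Put $\theta(s) = k_i t(s)/(1-t(s))$, which is nonincreasing. By Lemma~\ref{lem:binomial}(a), $\Phi'$ is a positive function times
\[
    D(s) = (1+cs)h'(s) - c r h(s) - c\,\theta(s)(1-h(s)).
\]
At $s = t_{i+1}$ we have $cs/(1+cs) = \omega$, so $D(t_{i+1}) = 0$ gives Equation~\ref{eq:first}.

Suppose that $T = T_h$ and $k_i = 0$, so that $\theta(s) = 0$. We have $h(0) = 0$, since $n_{i+2} = 0$ forces $q_{i+2} = 0$. By Lemma~\ref{lem:binomial}(e), $D$ passes from positive to negative at $t_{i+1}$. This is impossible at a local minimum.

For $T_\ell$ we have $D'(t_{i+1}) \leq 0$, where
\[
    D' = (1+cs)h'' - c(r-1-\theta)h' - c\,\theta'(1-h).
\]
Since $\theta' \leq 0$, Inequality~\ref{eq:second} follows. If $k_{i+1} = 0$, then $h(s) = q_{i+2}s^r$ and that inequality reads $r - 1 \leq \omega(r-1-\theta_i)$. Hence $r = 1$ and $\theta_i = 0$. Equation~\ref{eq:first} becomes $q_{i+1} = \omega q_{i+1}$, which contradicts $q_{i+1} > 0$.
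\end{proof}

\section{The Low Lexicographic Order}

In this section $T = T_\ell$, so $a_0 < a_1 < \cdots$ and the $q_i$ are success probabilities. Inequality~\ref{eq:second} forces a certain amount of mass above $a_1$. We show that, if there were five atoms, this would be enough to make a distribution on $\{a_1, a_1+1\}$ better than $F_1$. The argument relies on the equal spacing of $S$.

\begin{theorem}
\label{thm:four}
For all $n \geq 1$, $m \geq 2$, $\alpha \in (0,1)$ and $\x$, every pessimal distribution for $T_\ell$ has at most four atoms.
\end{theorem}
\begin{proof}
Suppose that $L \geq 4$. By Lemma~\ref{lem:stationary}, $k_1, k_2, k_3 \geq 1$. Also $n_4 \geq 1$, since otherwise $q_4 = 1$ and $h_3$ would be constant. Hence $n_3 \geq 2$ and $n_2 \geq 3$. Write $t, k, \theta, w$ for $t_1, k_1, \theta_1, w_1$, and put
\[
    r = n_2, \qquad \eta = w - 1 \geq d_2 > 0, \qquad \beta = r\eta/3, \qquad z = \theta\eta.
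\]

We first bound $q_2$ from above. Suppose that $r$ draws from $F_2$ succeed against $\x^2$. Either more than $n_3$ of them exceed $a_2$, or exactly $n_3$ do and, because $n_4 \geq 1$, one of these exceeds $a_3$. In both cases their total excess over $a_2$ is at least $3$. The expected total excess is $rd_2 \leq 3\beta$. Moreover, the event that exactly one draw exceeds $a_2$ has positive probability, has positive excess, and is a failure. Markov's inequality is therefore strict, and
\begin{equation}
\label{eq:q2_upper}
    q_2 < \min\{1, \beta\}.
\end{equation}

Next we bound $z$ from below. We have $d_1/w_0 \leq d_1/(1+d_1)$ and $d_1 = tw$. Inequality~\ref{eq:second} for $i = 0$ and Lemma~\ref{lem:binomial}(c) give
\[
    r - 1 - \theta \leq (k + r - 1)\frac{tw}{1+tw}.
\]
Since $kt = \theta(1-t)$, this rearranges to $r - 1 \leq \theta(1+w)$. From $r \geq 3$ we get $(r-1)\eta \geq 2\beta$ and $\eta \leq \beta$, so
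\begin{equation}
\label{eq:z_lower}
    z \geq \frac{(r-1)\eta}{2+\eta} \geq \frac{2\beta}{2+\beta}.
\end{equation}

Finally we apply Lemma~\ref{lem:substitute} with $i = 1$. Draws from $\delta_{a_1+1}$ always succeed against $\x^1$, while $q_1 < 1$. Therefore $E[F_1] < a_1 + 1$, that is, $tw < 1$. The distribution $(1-tw)\delta_{a_1} + tw\,\delta_{a_1+1}$ has the same mean as $F_1$, and succeeds whenever more than $r$ draws equal $a_1 + 1$. Thus
\[
    P[\Bin(n_1, tw) > r] \leq q_1 = P[\Bin(n_1, t) > r] + q_2\, P[\Bin(n_1,t) = r].
\]
By Lemma~\ref{lem:binomial}(f), this implies
\[
    q_2 \geq 1 - \sigma\left(1 - \tfrac32 \beta z\right) \qquad \text{for some } 0 < \sigma \leq \frac{1}{1+z}.
\]
Inequality~\ref{eq:z_lower} yields
\[
    \sigma \leq \frac{2+\beta}{2+3\beta}, \qquad 1 - \tfrac32\beta z \leq \frac{(1-\beta)(2+3\beta)}{2+\beta}.
\]
It follows that $q_2 \geq 1$ if $\beta \geq 1$, and that $q_2 \geq \beta$ if $\beta < 1$. Both contradict Inequality~\ref{eq:q2_upper}.
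\end{proof}

\subsection{A sample that requires four atoms}

\begin{theorem}
\label{thm:four_sharp}
Let $m \geq 4$ and $0 < \alpha \leq 1/20$. If $n$ exceeds an absolute constant, then every pessimal distribution for $T_\ell$ at $\x = (1, \ldots, 1, 2, 3)$ has support $\{0,1,2,3\}$.
\end{theorem}
\begin{proof}
A sample succeeds exactly when it contains no $0$ and has either at least three entries above $1$, or exactly two with at least one of them above $2$. So a pessimal $F$ has no mass above $3$. Write $F = (1-t)\delta_0 + tH$, where $H$ is supported on $\{1,2,3\}$ and has masses $u/n$ at $2$ and $v/n$ at $3$. Let $p$ be the success probability of $H$, and put $\Psi_n(u,v) = p/E[H]^n$. The constraint is $t^n p \geq \alpha$, so
\begin{equation}
\label{eq:psi}
    E[F]^n \geq \alpha/\Psi_n(u,v),
\end{equation}
with equality exactly when $t^n p = \alpha$.

We have $\Psi_n(u,v) \leq 1/(1+u+2v)$, which is below $0.047$ outside a fixed compact set. By the Poisson limit, $\Psi_n$ converges uniformly on compact sets to
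\[
    \Psi(u,v) = e^{-u-2v}\left(1 - e^{-u-v}\left(1 + u + v + u^2/2\right)\right).
\]
Here $\Psi(\frac12,\frac12) = e^{-3/2}(1 - \frac{17}{8e}) > 0.048$. Now consider the three ways in which $H$ can lack an atom.
\begin{enumerate}
    \item The maximizer of $\Psi(u,0)$ solves $(e^u - 1 - u)/u^2 = 1$. The left side is increasing and is below $1$ at $u = 7/4$. The maximum is therefore $u^2e^{-2u}/2$ for some $u > 7/4$, which is less than $\frac{49}{32}e^{-7/2} < 0.047$.
    \item The maximizer of $\Psi(0,v)$ solves $(e^v - 1)/v = 3/2$, so $v > 2/3$ in the same way. The maximum is $ve^{-3v}/2 < e^{-2}/3 < 0.047$.
    \item If $H$ has no mass at $1$, then $\Psi_n \leq 2^{-n}$.
\end{enumerate}
Hence, for large $n$, every $H$ that maximizes $\Psi_n$ has three atoms and satisfies $\Psi_n > 0.048$.

Success requires a total excess over $1$ of at least $3$, so $E[H]^n \geq 1 + n(E[H]-1) \geq 1 + 3p$. For a maximizer this gives $p > 0.048(1+3p)$, and so $p > 0.056 > \alpha$. Equality in Inequality~\ref{eq:psi} is thus attained, with $t = (\alpha/p)^{1/n} \in (0,1)$. The pessimal distributions are exactly those obtained in this way, and each has four atoms.
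\end{proof}

\section{The High Lexicographic Order}

In this section $T = T_h$, so $a_0 > a_1 > \cdots$ and the $q_i$ are failure probabilities. By Lemma~\ref{lem:substitute}, whenever $0 < q_i < 1$ the distribution $F_i$ is itself pessimal for $\x^i$, with $1 - q_i$ in place of $\alpha$.

\subsection{Samples that require all of their values}

If the largest entry of a sample is much greater than the others, then making $q_1$ very small costs little. The next lemma lets this effect propagate down the sample.

\begin{lemma}
\label{lem:step}
Let $j \geq 2$, and let $\y$ have entries $1 \leq y_1 < \cdots < y_j$ with $y_j \geq 2jy_{j-1}$. Let $F$ be pessimal for $\y$ with failure probability $q_0 \in (0,1)$, and put $\tau = q_0^{1/j}$. Suppose that $y_j = M$ or $\tau \leq 1/(4y_{j-1})$. Then $L \geq 1$, $a_0 = y_j$, and
\begin{equation}
\label{eq:step}
    q_1 \leq \frac{2\tau y_{j-1}}{(1-\tau)y_j}.
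\end{equation}
If $j \geq 3$, then also $q_1 > 0$.
\end{lemma}
\begin{proof}
Draws from $H = (1-\tau)\delta_{y_j} + \tau\delta_{y_{j-1}}$ fail only when all of them equal $y_{j-1}$, which has probability $q_0$. Therefore
\begin{equation}
\label{eq:competitor}
    E[F] \leq (1-\tau)y_j + \tau y_{j-1}.
\end{equation}
Since $0 < q_0 < 1$, we have $L \geq 1$ and $a_0 \geq y_j$. Suppose that $a_0 > y_j$, so that $y_j < M$ and $k_0 = 0$. Lemma~\ref{lem:stationary} forces $L = 1$, and $q_0 > 0$ forces $a_1 < y_j$. Then $t_0 = \tau$ and $E[F] \geq (1-\tau)(y_j+1)$. This contradicts Inequality~\ref{eq:competitor}, because $\tau y_{j-1} \leq 1/4 < 1 - \tau$. Thus $a_0 = y_j$.

Writing $t = t_0$, Lemma~\ref{lem:recursion} now gives
\begin{equation}
\label{eq:top}
    \tau^j = t^j + jt^{j-1}(1-t)q_1,
\end{equation}
so $t \leq \tau$. Inequality~\ref{eq:competitor} and $E[F] \geq (1-t)y_j$ give $t/\tau \geq 1 - y_{j-1}/y_j$. Since $jy_{j-1}/y_j \leq 1/2$, Bernoulli's inequality implies
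\[
    1 + \frac{j(1-t)q_1}{t} = \left(\frac{\tau}{t}\right)^j \leq \frac{1}{1 - jy_{j-1}/y_j} \leq 1 + \frac{2jy_{j-1}}{y_j}.
\]
Together with $t \leq \tau$, this proves Inequality~\ref{eq:step}.

Suppose finally that $j \geq 3$ and $q_1 = 0$. Then $t = \tau$ and $F_1$ has no mass below $y_{j-1}$, so Inequality~\ref{eq:competitor} forces $F = H$. Move a fraction $\epsilon$ of the mass at $y_{j-1}$ to $y_{j-2}$. The mean falls by at least $\tau\epsilon$, while $q_1$ becomes $\epsilon^{j-1} = O(\epsilon^2)$. Lowering $t$ by $O(\epsilon^2)$ restores Equation~\ref{eq:top} and raises the mean by $O(\epsilon^2)$. For small $\epsilon$ this contradicts the optimality of $F$.
\end{proof}

\begin{theorem}
\label{thm:high_lower}
Let $\alpha \in (0,1)$, $n \geq 3$, $\kappa = \lceil \sqrt{2n}\, \rceil$ and $M \geq (2n)^{\kappa^{n+1}}/\alpha$. Define $\x$ by
\[
    x_j = (2n)^{\kappa^j} \quad (1 \leq j < n), \qquad x_n = M.
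\]
Then each of $x_1, \ldots, x_n$ is an atom of every pessimal distribution for $T_h$ at $\x$.
\end{theorem}
\begin{proof}
We have $x_j \geq 2nx_{j-1}$ for $2 \leq j \leq n$. For $3 \leq j \leq n$ we also have $(4x_{j-2})^n \leq (2n)^{2n\kappa^{j-2}} \leq (2n)^{\kappa^j}$. Since $\kappa \geq 3$, it follows that
\begin{equation}
\label{eq:growth}
    x_j \geq (4x_{j-2})^n \quad (3 \leq j < n), \qquad \alpha M \geq 2nx_{n-1}(4x_{n-2})^n.
\end{equation}
Let $F$ be pessimal. Apply Lemma~\ref{lem:step} with $j = n$, where $1 - \tau = 1 - (1-\alpha)^{1/n} \geq \alpha/n$. The largest atom of $F$ is $M$, and
\[
    0 < q_1 \leq \frac{2nx_{n-1}}{\alpha M} \leq (4x_{n-2})^{-n}.
\]
This is the case $j = n-1$ of the following assertion: $F$ conditioned to lie below $x_{j+1}$ is pessimal for $(x_1, \ldots, x_j)$, with a failure probability in $(0, (4x_{j-1})^{-n}]$.

Suppose the assertion holds for some $j \geq 2$. Lemma~\ref{lem:step} applies to the conditional distribution, because $\tau \leq 1/(4x_{j-1})$. It shows that $x_j$ is the largest atom below $x_{j+1}$, and that the next conditional failure probability is at most $1/x_j$. If $j \geq 3$, that probability is positive, and Inequality~\ref{eq:growth} gives the assertion for $j-1$.

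Hence $x_2, \ldots, x_n$ are atoms. At $j = 2$, the next failure probability is less than $1$, so $F$ has mass in $[x_1, x_2)$. By Lemma~\ref{lem:substitute}, all of that mass is at $x_1$.
\end{proof}

So for $T_h$, a refinement that is exact on all grids cannot omit any sample value in general, and the count $2n+1$ cannot be lowered below $n$.

\subsection{A matching upper bound}

In the construction above, $\ln x_j$ shrinks by a factor of order $n$ every \emph{two} steps. We now show that a two-step contraction of this kind holds for every pessimal distribution, whatever the sample size and multiplicities. This is the source of the constant $2$ in Expression~\ref{eq:rate}.

Let $F$ be pessimal and put $\lambda_i = \ln(1/q_i)$ for $i < L$. By Lemma~\ref{lem:stationary}, the atoms $a_0, \ldots, a_{L-2}$ all occur in $\x$. Therefore
\begin{equation}
\label{eq:remaining}
    n_{i+1} \geq L - 2 - i, \qquad a_i \geq L - i.
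\end{equation}

\begin{lemma}
\label{lem:estimates}
For $1 \leq i \leq L-3$,
\begin{equation}
\label{eq:estimates}
    \frac18 \leq n_i(1-t_i) \leq 2\lambda_i, \qquad \ln\frac{1}{t_i} \leq 1 + \frac{4\lambda_i}{n_{i+1}}.
\end{equation}
For $1 \leq i \leq L-4$, we also have $a_{i+1} \leq 16\lambda_i/t_i$.
\end{lemma}
\begin{proof}
Let $\tau = q_i^{1/n_i}$ and $\xi = n_i(1-t_i)$. Since $k_i \geq 1$, we have $\tau \geq t_i$. Since $i \geq 1$, the point $a_i + 1$ lies in $S$. The distribution $(1-\tau)\delta_{a_i+1} + \tau\delta_0$ fails against $\x^i$ with probability $q_i$, so Lemma~\ref{lem:substitute} gives
\[
    (1-t_i)a_i + t_iE[F_{i+1}] \leq (1-\tau)(a_i+1).
\]
Using $1 - \tau \leq \lambda_i/n_i$ and $a_i \geq 1$, we obtain $\xi \leq 2\lambda_i$. Using $1 - \tau \leq 1 - t_i$ instead, we obtain
\begin{equation}
\label{eq:bump}
    t_iE[F_{i+1}] \leq 1 - t_i.
\end{equation}

By Inequality~\ref{eq:bump}, a draw from $F_i$ is nonzero with probability at most $2(1-t_i)$. Both $a_i$ and $a_{i+1}$ are nonzero entries of $\x^i$, so success needs one draw equal to $a_i$ and another nonzero draw. A union bound gives
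\[
    1 - e^{-\xi/2} \leq 1 - q_i \leq 2\xi^2.
\]
If $\xi \leq 1$, the left side is at least $\xi/4$. Hence $\xi \geq 1/8$.

The bound on $\ln(1/t_i)$ is immediate if $t_i \geq 1/2$. Otherwise $n_i \leq 2\xi \leq 4\lambda_i$, and Lemma~\ref{lem:binomial}(d) gives $n_{i+1}\ln(1/t_i) \leq \lambda_i + n_i\ln 2 \leq 4\lambda_i$.

Finally, for $i \leq L-4$ the estimates already proved give
\[
    \frac{a_{i+1}}{8n_{i+1}} \leq (1-t_{i+1})a_{i+1} \leq E[F_{i+1}] \leq \frac{1-t_i}{t_i} \leq \frac{2\lambda_i}{n_it_i},
\]
and $n_{i+1} \leq n_i$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:contraction}
There is an absolute constant $\rho_0$ such that, for every integer $\rho \geq \rho_0$ and all $n$, $m$, $\alpha$ and $\x$, every pessimal distribution for $T_h$ has at most
\begin{equation}
    \rho + 5 + \frac{2\ln\ln(2m/(1-\alpha))}{\ln(\rho/20)}
\end{equation}
atoms.
\end{lemma}
\begin{proof}
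Take $\rho \geq 40$ and put $I = L - 2 - \rho$. The number of atoms is $I + \rho + 3$, so we may assume that $I \geq 2$. By Inequality~\ref{eq:remaining}, $n_{i+1} \geq \rho$ for $i \leq I$. Define
\[
    Z_{-1} = Z_0 = \ln\frac{2m}{1-\alpha}, \qquad Z_i = \ln\frac{16\lambda_i}{t_i} \quad (1 \leq i \leq I).
\]
These are nonnegative, as $\lambda_i \geq 1/16$ by Lemma~\ref{lem:estimates}. We claim that for $0 \leq i \leq I$,
\begin{equation}
\label{eq:Z}
    a_i \leq e^{Z_{i-1}}, \qquad n_{i+1}/\theta_i \leq e^{Z_i}.
\end{equation}
The first bound follows from $a_i < m$ when $i \leq 1$, and from Lemma~\ref{lem:estimates} otherwise. For $i = 0$, the second follows from Lemma~\ref{lem:binomial}(d) and $q_0 = 1-\alpha$. For $i \geq 1$, it follows from $n_{i+1}/\theta_i \leq n_i(1-t_i)/t_i \leq 2\lambda_i/t_i$.

Now fix $0 \leq i < I$ and consider Equation~\ref{eq:first}. Its left side is at most $n_{i+1}q_{i+1}$ by Lemma~\ref{lem:binomial}(b). On its right side, $d_{i+1} \geq t_{i+1}$ and $w_i = a_i - E[F_{i+1}] \leq a_i$. By Inequality~\ref{eq:Z},
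\[
    q_{i+1} \geq \frac{t_{i+1}}{a_i}\min\left\{1, \frac{\theta_i}{n_{i+1}}\right\} \geq t_{i+1}\,e^{-Z_{i-1}-Z_i}.
\]
Lemma~\ref{lem:estimates} gives $\ln(1/t_{i+1}) \leq 1 + 4\lambda_{i+1}/\rho$. Since $4/\rho \leq 1/2$, taking logarithms yields
\begin{equation}
\label{eq:lambda}
    \lambda_{i+1} \leq 2(1 + Z_{i-1} + Z_i).
\end{equation}
Put $A = 1 + \ln(16\rho)$. Using $\ln\lambda \leq \ln\rho + \lambda/\rho - 1$, we get
\[
    Z_{i+1} \leq \ln(16\rho) + \frac{5\lambda_{i+1}}{\rho} \leq A + \frac{20}{\rho}\max\{Z_{i-1}, Z_i\}.
\]
As $20/\rho \leq 1/2$, induction shows that
\[
    Z_i \leq 2A + (20/\rho)^{i/2}Z_0 \qquad (-1 \leq i \leq I).
\]

Suppose that $(20/\rho)^{(I-2)/2}Z_0 \leq 1$. Then $Z_{I-2}$ and $Z_{I-1}$ are at most $2A+1$, and Inequality~\ref{eq:lambda} gives $\lambda_I \leq 8A+6$. By Inequality~\ref{eq:remaining} and Lemma~\ref{lem:estimates},
\[
    \rho < a_{I+1} \leq 16\lambda_I/t_I \leq 16(8A+6)\,e^{1 + 4(8A+6)/\rho}.
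\]
The right side is $O(\ln\rho)$, so this is false for all $\rho$ above an absolute constant. For such $\rho$ we conclude that $I - 2 < 2\ln Z_0/\ln(\rho/20)$, which is the stated bound.
\end{proof}

\begin{theorem}
\label{thm:high_rate}
Fix $\alpha \in (0,1)$ and let $m \to \infty$. Uniformly in $n$ and $\x$, every pessimal distribution for $T_h$ has at most $(2+o(1))\ln\ln m/\ln\ln\ln m$ atoms. For each large $m$ there is a sample at which every pessimal distribution has at least $(2-o(1))\ln\ln m/\ln\ln\ln m$ atoms.
\end{theorem}
\begin{proof}
Let $\Lambda = \ln\ln m$. For the upper bound take $\rho = \lceil \Lambda/(\ln\Lambda)^2 \rceil$ in Lemma~\ref{lem:contraction}. For the lower bound, the hypothesis of Theorem~\ref{thm:high_lower} reads
\[
    \ln\ln(\alpha M) \geq (n+1)\ln\kappa + \ln\ln(2n) = \left(\tfrac12 + o(1)\right)n\ln n.
\]
The largest $n$ satisfying it is $(2+o(1))\Lambda/\ln\Lambda$.
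\end{proof}

\section{Calculating the Bounds}

Following~\cite{bissias}, for $C \subseteq S$ let $C^+ = C \cup \{0\} \cup \{v+1 : v \in C,\ v < M\}$. Theorem 8 there takes $C$ to be the set of all sample values. Our upper bounds allow it to be much smaller.

\begin{corollary}
\label{cor:algorithm}
Let $K = 4$ for $T_\ell$. For $T_h$, let $K$ be any integer at least as large as the bound in Lemma~\ref{lem:contraction}. Let $C$ consist of the first $K$ distinct values of $\x$ in the scan, or all of them if there are fewer. Then every pessimal distribution is supported on $C^+$.

For rational $\alpha$, the value $B_T^*(\x)$ can be approximated from below to within $\epsilon$ in time $(Kn)^{O(K)}$ times a polynomial in $\log m$, $\log(1/\epsilon)$ and the bit length of $\alpha$. For $T_\ell$ this is polynomial time.
\end{corollary}
\begin{proof}
If $C$ contains every value of $\x$, or if some point of $C$ is not an atom, the first claim follows from Lemma~\ref{lem:location}. Otherwise $C$ consists of $K$ atoms, and there can be no others.

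On $C^+$, the success probability is a polynomial of degree $n$ in $k \leq 2K+1$ masses. It has at most $(n+1)^k$ terms, with integer coefficients at most $k^n$. Thus $B_T^*(\x) \leq \mu$ asserts the feasibility of $k+3$ polynomial constraints in $k$ variables. Renegar~\cite{renegar} shows that the real feasibility of $s$ integer polynomial constraints of degree at most $D \geq 2$ in $k$ variables is decidable in time $(sD)^{O(k)}$ times a polynomial in the coefficient length. Bisection on $\mu \in [0,M]$ needs $O(\log(m/\epsilon))$ such decisions.
\end{proof}

We close by explaining why the sample in Theorem~\ref{thm:high_lower} contains $M$. The formula below also shows that, for $n \geq 2$ and $\alpha \leq 1/3$, the upper endpoint of the interval in~\cite[Lemma 7]{bissias} is exact at homogeneous samples strictly between $0$ and $M$. In the parameter range of~\cite[Theorem 2.3]{phan}, which rests on~\cite{lms}, the formula can be deduced from that theorem. We give a direct proof for all $n$.

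\begin{proposition}
\label{prop:closed}
Let $\alpha \leq 1/3$ and $1 \leq x_{(n)} < M$. Put $a = x_{(n)}$ if $\x$ has exactly one nonzero entry, and $a = x_{(n)}+1$ otherwise. Then
\begin{equation}
    B_{T_h}^*(\x) = a\left(1 - \sqrt[n]{1-\alpha}\right),
\end{equation}
and a distribution on $\{0,a\}$ is pessimal.
\end{proposition}
\begin{proof}
Mass $1 - \sqrt[n]{1-\alpha}$ at $a$, with the rest at $0$, is feasible. If $\x$ has one nonzero entry, success means that some draw is at least $a$, and Markov's inequality gives optimality.

Otherwise let $v = x_{(n)}$, and let $F$ have mean $(v+1)\epsilon$ with $\epsilon < 1 - \sqrt[n]{1-\alpha} \leq 1/(2n)$. It suffices to show that $F$ fails with probability at least $(1-\epsilon)^n$. Let $p_0, p_1, p_2, p_3$ be its masses on $\{0\}$, $(0,v)$, $\{v\}$ and $(v,M]$. The failure probability is at least $(p_0+p_1)^n + np_2p_0^{n-1}$. From $p_1 + vp_2 + (v+1)p_3 \leq (v+1)\epsilon$ we get
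\[
    p_0 + p_1 \geq 1 - \epsilon - \frac{p_2-p_1}{v+1}.
\]
This settles the case $p_2 \leq p_1$. If $p_2 > p_1$, the same constraint gives $p_0 \geq 1 - 2\epsilon$, so $p_0^{n-1} \geq (1-\epsilon)^{n-1}/2$ by Bernoulli's inequality. Convexity gives $(p_0+p_1)^n \geq (1-\epsilon)^n - np_2(1-\epsilon)^{n-1}/2$. Adding the two contributions proves the claim.
\end{proof}

\appendix

\section{Supporting Binomial Results}

Part (e) below is an instance of the classical variation-diminishing property of the binomial kernel~\cite{karlin}.

\begin{lemma}
\label{lem:binomial}
Let $0 \leq r \leq N$, $k = N-r$, $q \in [0,1]$ and $h(t) = \Gamma_{N,r}(t,q)$. For $t \in (0,1)$ put $b = \binom Nr t^r(1-t)^k$ and $\theta = kt/(1-t)$.
\begin{enumerate}
    \item[(a)] $\partial\Gamma_{N,r}/\partial q = b$ and $th'(t) = b((1-q)\theta + qr)$. So either $h$ is constant or $h' > 0$ on $(0,1)$.
    \item[(b)] $th'(t) \leq Nh(t)$.
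    \item[(c)] If $k, r \geq 1$, then $th''(t) \geq (r-1-\theta)h'(t)$.
    \item[(d)] If $k, r \geq 1$, then $h(t) \leq \min\{2^Nt^r,\ 2\theta/r\}$.
    \item[(e)] If $h$ is not constant, $h(0) = 0$ and $c > 0$, then $(1+ct)h'(t) - cNh(t)$ passes from positive to negative at any zero in $(0,1)$.
    \item[(f)] If $k \geq 1$, $\eta > 0$ and $t(1+\eta) < 1$, then for some $0 < \sigma \leq 1/(1+\theta\eta)$,
    \[
        P[\Bin(N,t(1+\eta)) > r] - P[\Bin(N,t) > r] \geq b\left(1 - \sigma + \tfrac12 \sigma r\theta\eta^2\right).
    \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $h = (1-q)P[\Bin(N,t) > r] + qP[\Bin(N,t) \geq r]$. The two tails have derivatives $kb/(1-t)$ and $rb/t$.

(b) The function $h$ is a nonnegative combination of the functions $t^j(1-t)^{N-j}$, each of which satisfies the inequality.

(c) By (a), $h'$ is a nonnegative combination of $t^{r-1}(1-t)^k$ and $t^r(1-t)^{k-1}$. Their logarithmic derivatives, multiplied by $t$, are $r-1-\theta$ and $r - \theta + t/(1-t)$.

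(d) We have $h(t) \leq P[\Bin(N,t) \geq r] \leq \binom Nr t^r$. Also, for $r - 1 \leq j < N$,
\[
    \frac{P[\Bin(N,t) = j+1]}{P[\Bin(N,t) = j]} = \frac{(N-j)t}{(j+1)(1-t)} \leq \frac{(k+1)t}{r(1-t)} \leq \frac{2\theta}{r}.
\]
Clearing the denominator on the left and summing over $j$ gives $P[\Bin(N,t) \geq r] \leq 2\theta/r$.

(e) Let $\psi_j$ equal $0$, $q$ or $1$ according as $j < r$, $j = r$ or $j > r$, and let $J \sim \Bin(N-1,t)$. Then $h' = N E[\psi_{J+1} - \psi_J]$ and $h = E[\psi_J] + tE[\psi_{J+1} - \psi_J]$. So the expression equals $NE[e_J]$, where $e_j = \psi_{j+1} - (1+c)\psi_j$. We have $e_j \geq 0$ for $j < r$ and $e_j < 0$ for $j > r$. Hence there is a half-integer $j_0$ with $e_j \geq 0$ below it and $e_j \leq 0$ above it. The $e_j$ are not all zero, since $\psi_0 = 0$ and $h$ is not constant. With $y = t/(1-t)$, the expression has the sign of $\sum_j \binom{N-1}{j}e_jy^{j-j_0}$, which is strictly decreasing in $y$.

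(f) Integrate the derivative of the tail from $t$ to $t(1+\eta)$, writing the variable of integration as $t(1+y)$. The difference equals
\[
    b\int_0^\eta (1+y)^r f(y)\,dy, \qquad f(y) = \theta(1-\theta y/k)^{k-1}.
\]
Since $t(1+\eta) < 1$, we have $\theta\eta < k$. Put $\sigma = (1-\theta\eta/k)^k$, so that $0 < \sigma \leq e^{-\theta\eta} \leq 1/(1+\theta\eta)$. Then $\int_0^\eta f = 1 - \sigma$, and $f \geq \theta\sigma$ on $[0,\eta]$. The claim follows from $(1+y)^r \geq 1+ry$.
\end{proof}

\end{document}
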